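# Null controllability and the cost of fast controls for parabolic systems with a positive definite convolution actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coercive parabolic systems with Dirichlet conditions on a bounded open set $\Omega\subset\mathbb R^d$ of diameter $D$, in which the control acts through a convolution kernel, as in an example of Marinoschi [13]. Every nonzero, even, integrable, positive definite kernel is shown to give null controllability in any time, by a feedback with an explicit scalar gain. For the Gaussian kernel and coercivity constant $1$, the cost satisfies $\log K(T)\le (D^2/4+o(1))\,T^{-1}\log^2(1/T)$ as $T\to0$. In convex domains this constant is optimal over time-dependent, possibly nonlocal, coercive operators. For the heat equation in a ball with $d\ge2$ the exact constant is $D^2/16$, while in an interval $\log K(T)$ has order $1/T$. At the end we find the asymptotics of the optimal $H^\infty$ level in the example of [13], with a small weight on the control.

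**Keywords:** null controllability, control cost, convolution operator, feedback control, $H^\infty$-control

**MSC 2020:** 93B05, 93B07, 93B36, 93B52

## 1 Introduction

An actuator of limited spatial resolution applies to a system a blurred version $p*u$ of the command $u$. Such an actuator, with $p(x)=e^{-|x|^2}$, is used in [13, Section 5] for the $H^\infty$-control of the heat equation. Lemma 5.1 of that paper shows that the adjoint control operator is injective if $p$ is analytic and integrable and $\widehat p$ has no zeros. We ask whether such an actuator can bring the state exactly to rest, how fast, and at what cost.

In the whole space the Fourier transform gives the answer. The Gaussian actuator is a multiple of $e^{\Delta/4}$, and the heat equation is null controllable if and only if $T>1/4$. If $\widehat p$ has compact support, even approximate controllability fails. We show that in a bounded domain both obstructions disappear for positive definite kernels.

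For controls localized in an open subset of a smooth domain, null controllability goes back to [8], [11], and the cost is at most $e^{C/T}$. This theory relies on unique continuation, which can fail for rough coefficients [7]. Feedbacks with increasing gains that reach zero in finite time are constructed in [3], [18]. Integral kernels in the state operator are studied in [6]; see also [2].

The eigenvalues of truncated convolutions were studied by Widom [17]. The closest predecessor of our basic inequality is the lower bound of Lederman and Steinerberger [12, Theorem 3] for the truncated Fourier transform on an interval, which has unspecified constants. Chebyshev extrapolation, which we also use, appears in [9]. Combined with the iteration of [11], estimates of this type give null controllability for autonomous self-adjoint equations, but they do not identify the cost. We find the best constant in the inequality for convex domains in every dimension, and exact constants for the cost.

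The paper is organized as follows. Section 2 contains the estimates for the control operator. In Section 3 we construct a feedback that works for every coercive operator, without smoothness of the coefficients or of the boundary. Its cost is optimal in the worst case when $\Omega$ is convex and $\widehat p$ obeys two-sided bounds. Section 4 treats the heat equation with rapidly decaying $\widehat p$. If $d\ge2$, the usual bound $e^{C/T}$ fails whenever the boundary lies in an algebraic hypersurface, and for radial kernels with two-sided bounds we compute the exact asymptotics in a ball. Section 5 shows that, without evenness, the hypotheses of [13, Lemma 5.1] do not imply null controllability. Section 6 returns to the example of [13].

### 1.1 Notation and some definitions

Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open, with diameter $D$. We set $H=L^2(\Omega;\mathbb R)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $V=H_0^1(\Omega)$, with norm $\|\nabla f\|$. Functions on $\Omega$ are extended by zero, and $\widehat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$. The positive constants $c,C$ may change from line to line. For small $T>0$ we write
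$$L=\log(1/T),\qquad \ell(T)=L^2/T .$$

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. For a fixed ball $E$ and $m\ge1$, expansion in Legendre polynomials on a cube inside $E$ gives
$$\sum_\alpha|q_\alpha|\le C^m\|q\|_{L^2(E)},\qquad q=\sum_\alpha q_\alpha x^\alpha\in\mathcal P_m. \tag{1.1}$$

We use the following facts about the Bessel functions and their positive zeros $j_{\nu,k}$ (see [16]). For integer $n$ we have $|J_n|,|J_n'|\le1$ on $\mathbb R$, and $J_n(n)\sim cn^{-1/3}$. Moreover, $j_{\nu,1}>\nu$, $j_{\nu,1}\sim\nu$ as $\nu\to\infty$, and
$$J_\nu(z)=\frac{(z/2)^\nu}{\Gamma(\nu+1)}\prod_k\Big(1-\frac{z^2}{j_{\nu,k}^2}\Big),\qquad \sum_k j_{\nu,k}^{-2}=\frac1{4(\nu+1)}. \tag{1.2}$$

### 1.2 The control problem and its cost

For a real kernel $p\in L^1(\mathbb R^d)$ we consider
$$y'(t)+A(t)y(t)=Bu(t),\quad y(0)=y_0\in H,\qquad (Bu)(x)=\int_\Omega p(x-x')u(x')\,dx'. \tag{1.3}$$
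The operator $B$ is denoted $B_2$ in [13]. The basic hypotheses are:

$(i_1)$ $A(t)\in\mathcal L(V,V')$ is weakly measurable and bounded in $t$, and $\langle A(t)f,f\rangle\ge\omega\|\nabla f\|^2$ with $\omega>0$.

$(i_2)$ $p$ is even, $p\ne0$ and $\widehat p\ge0$.

Up to a sign, every even kernel admitted in [13, Lemma 5.1] satisfies $(i_2)$. Under $(i_2)$ we have $B=B^*\ge0$ and
$$(Bf,f)=(2\pi)^{-d}\int\widehat p\,|\widehat f|^2\,d\xi. \tag{1.4}$$

To measure the smoothing we fix $\beta\in(1,\infty]$, set
$$\kappa=2-2/\beta,$$
and introduce two further hypotheses:

$(i_3)$ $\widehat p(\xi)\ge ce^{-C|\xi|^\beta}$. For $\beta=\infty$ nothing is required.

$(i_4)$ $\widehat p(\xi)\le Ce^{-c|\xi|^\beta}$. For $\beta=\infty$ this means that $\widehat p$ has compact support.

The Gaussian kernel satisfies $(i_2)$–$(i_4)$ with $\beta=2$ and $\kappa=1$.

**Definition 1.1.** The cost $K(T)\in[0,\infty]$ is the least constant such that every $y_0\in H$ can be steered to $y(T)=0$ by a control with $\|u\|_{L^2(0,T;H)}\le K(T)\|y_0\|$.

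By the standard duality, $K(T)$ is the best constant in
$$\|\varphi(0)\|\le K(T)\|B^*\varphi\|_{L^2(0,T;H)},\qquad -\varphi'+A(t)^*\varphi=0,\quad\varphi(T)\in H. \tag{1.5}$$
For the Dirichlet Laplacian $A=-\Delta$ this reads $\|e^{-TA}f\|^2\le K(T)^2\int_0^T\|B^*e^{-sA}f\|^2ds$. We shall need the following known boundary observability estimate (see [4], [14]).

**Theorem 1.2.** *If $\Omega$ is a ball and $A=-\Delta$, then for $0<\tau\le1$ and every finite sum $f$ of eigenfunctions,*
$$\|e^{-\tau A}f\|^2\le Ce^{C/\tau}\int_0^\tau\!\!\int_{\partial\Omega}|\partial_re^{-sA}f|^2\,dS\,ds .$$

## 2 Estimates for the control operator

We begin with a quantitative form of the injectivity of $B$.

**Lemma 2.1.** *Assume $(i_2)$, $(i_3)$, and let $a>\kappa D/2$. There are $c>0$ and $\mu_0\ge1$ such that, for $\mu\ge\mu_0$,*
$$\sup_{|\xi|\le\mu}|\widehat f(\xi)|\le e^{a\mu\log\mu}\|Bf\|+e^{-c\mu}\|f\|,\qquad f\in H, \tag{2.1}$$
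$$\mu^2\|f\|^2\le\|\nabla f\|^2+e^{2a\mu\log\mu}\|Bf\|^2,\qquad f\in V. \tag{2.2}$$

**Proof.** We may assume that $0\in\Omega$ and $\|f\|=1$.

We first estimate moments. Let $m\ge1$ be an integer and $r=m^{1/\beta}$. There are $\xi_0\in\mathbb R^d$ and $\rho>0$, independent of $m$, such that $\widehat p\ge C^{-m}$ for $|\xi-\xi_0|\le\rho r$. This follows from $(i_3)$ if $\beta<\infty$, and from the continuity of $\widehat p$ if $\beta=\infty$.

Set $g=e^{-i\xi_0\cdot x}f$ and $G(\eta)=\widehat g(r\eta)$. By (1.4),
$$\|G\|_{L^2(|\eta|<\rho)}\le C^m\|Bf\|^{1/2}.$$
On $|\eta|<\rho$, the function $G$ differs from its Taylor polynomial
$$\sum_{j<2m}\frac{(-ir)^j}{j!}\int(\eta\cdot x)^jg(x)\,dx$$
by at most $C(\rho rD)^{2m}/(2m)!\le C^mm^{-\kappa m}$. We apply (1.1) to this polynomial. Since $j!\,r^{-j}\le(m/r)^m=m^{\kappa m/2}$ for $j\le m$, we obtain
$$\Big|\int(\theta\cdot x)^jg\,dx\Big|\le C^m\big(m^{\kappa m/2}\|Bf\|^{1/2}+m^{-\kappa m/2}\big),\qquad |\theta|=1,\ j\le m. \tag{2.3}$$

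Next we approximate plane waves by polynomials. Fix $\delta>0$ with $(1+\delta)\kappa D/2<a$, and take $m=\lceil(1+\delta)D\mu/2\rceil$. For $|\xi|\le\mu$ write $\xi=\xi_0+s\theta$, with $|\theta|=1$ and $0\le s\le\mu+|\xi_0|$. Then $\widehat f(\xi)=\int e^{-is\theta\cdot x}g\,dx$.

The values $t=\theta\cdot x$, $x\in\Omega$, lie in an interval of length $D$ containing $0$. By Cauchy's estimate on Bernstein ellipses, the $n$-th Chebyshev coefficient of $e^{-ist}$ on this interval has modulus at most
$$2\exp\big(\tfrac12sD\sinh v-nv\big)\qquad\text{for every }v>0.$$
Fix $v$ with $\sinh v<(1+\delta)v$. The Chebyshev sum of degree $m$ then approximates $e^{-ist}$ within $Ce^{-c\mu}$. By (1.1) and an affine change of variable, its coefficients in powers of $t$ have absolute sum at most $C^m$. Hence (2.3) gives
$$|\widehat f(\xi)|\le C^mm^{\kappa m/2}\|Bf\|^{1/2}+Ce^{-c\mu}\le e^{\mu}C^{2m}m^{\kappa m}\|Bf\|+e^{-\mu}+Ce^{-c\mu}.$$
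This proves (2.1), after decreasing $c$.

Finally, choose $a'>\kappa D/2$ and $q>1$ with $qa'<a$. We split Plancherel's integral at $|\xi|=q\mu$ and use (2.1) with $a'$ and $q\mu$:
$$\|f\|^2\le(q\mu)^{-2}\|\nabla f\|^2+C\mu^d\big(e^{2a'q\mu\log(q\mu)}\|Bf\|^2+e^{-c\mu}\|f\|^2\big).$$
Multiplying by $(q\mu)^2$ and absorbing the last term gives (2.2) for large $\mu$. $\square$

We record two consequences of $(i_2)$ and $(i_4)$. If $f\perp\mathcal P_{n-1}$, Taylor's formula gives $|\widehat f(\xi)|\le C(D|\xi|)^n\|f\|/n!$. Also $\int\widehat p\,|\xi|^{2n}d\xi\le C^nn^{2n/\beta}$. Thus, by (1.4),
$$(Bf,f)\le C^nn^{-\kappa n}\|f\|^2\qquad\text{for }f\perp\mathcal P_{n-1},\ n\ge1. \tag{2.4}$$

Next, $p$ is smooth, so $B$ maps $H$ continuously into every $H^s(\Omega)$. If $\Omega$ is convex, it is Lipschitz and has one extension operator for all the spaces $H^s(\Omega)$, $s\in\mathbb R$ (see [15]). Sobolev embedding and interpolation then give
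$$\|Bf\|_{C^2(\overline\Omega)}\le C_\varepsilon\|Bf\|_{H^{-4}(\Omega)}^{1-\varepsilon}\|f\|^\varepsilon,\qquad 0<\varepsilon<1. \tag{2.5}$$

The next lemma shows that the threshold $\kappa D/2$ is exact in convex domains.

**Lemma 2.2.** *Let $\Omega$ be convex, assume $(i_2)$–$(i_4)$, and let $0<b<\kappa D/2$. For every large $\mu$ there is $f_\mu\in H_0^4(\Omega)$ with $\|f_\mu\|=1$ and*
$$\|\nabla f_\mu\|\le\mu,\qquad\|\Delta f_\mu\|\le\mu^2,\qquad\|\Delta^2f_\mu\|\le\mu^4,$$
$$\|Bf_\mu\|\le e^{-b\mu\log\mu},\qquad\|f_\mu\|_{V'}\le C/\mu .$$

**Proof.** Choose $l<D/2$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2\kappa l>b$, and set $n=\lfloor(1-\varepsilon)l\mu\rfloor$. In suitable coordinates, $\Omega$ contains a neighborhood of the segment $[-l,l]\times\{0\}$.

Let $\sigma_n$ be the image of the measure $\pi^{-1}\cos(n\vartheta)\,d\vartheta$ on $(0,\pi)$ under $\vartheta\mapsto(l\cos\vartheta,0,\dots,0)$. It annihilates $\mathcal P_{n-1}$, and $|\widehat\sigma_n(\xi)|=|J_n(l\xi_1)|$. Take $\chi\in C_c^\infty$ supported close to $0$, with $\widehat\chi(0)=1$, and put
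$$\zeta=(n/l,0,\dots,0),\qquad g=\sigma_n*(\chi e^{i\zeta\cdot x}).$$
Then $g\in C_c^\infty(\Omega)$, $g\perp\mathcal P_{n-1}$, and $|\widehat g(\xi)|=|J_n(l\xi_1)\widehat\chi(\xi-\zeta)|$.

We have $|\widehat g|\ge cn^{-1/3}$ for $|\xi-\zeta|\le cn^{-1/3}$, so $\|g\|\ge n^{-C}$. The integral of $|\xi|^8|\widehat g|^2$ over $|\xi-\zeta|>\sqrt n$ decays faster than any power of $n$. Therefore
$$\|\Delta^2g\|\le(1+o(1))(n/l)^4\|g\|.$$
The real or the imaginary part of $g$ is nonzero and satisfies the same inequality. We normalize it and call it again $g$.

By (2.4), $(Bg,g)\le e^{-2n}\tau$, where $\tau=C^nn^{-\kappa n}$ with a suitable $C$. To pass from the quadratic form to the norm, let $h$ minimize
$$\tau\|\Delta^2h\|^2+(B(g-h),g-h)\qquad\text{over }H_0^4(\Omega).$$
Comparison with $0$ gives $\|\Delta^2h\|\le e^{-n}$. The Euler equation $(B(g-h),v)=\tau(\Delta^2h,\Delta^2v)$ gives $\|B(g-h)\|_{H^{-4}}\le C\tau$.

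Put $f_\mu=(g-h)/\|g-h\|$. For large $\mu$ we have $\|\Delta^2f_\mu\|\le\mu^4$ and, by (2.5),
$$\|Bf_\mu\|\le C_\varepsilon\tau^{1-\varepsilon}\le e^{-b\mu\log\mu}.$$
The bounds for $\nabla f_\mu$ and $\Delta f_\mu$ follow from Hölder's inequality on the Fourier side. Finally, (2.1) shows that $\widehat f_\mu$ is exponentially small on $|\xi|\le c\mu$ if $c$ is small. By Plancherel's formula, $\|f_\mu\|_{V'}\le C/\mu$. $\square$

## 3 The coercive case

Fix $a>\kappa D/2$ and let $\mu_0$ be given by Lemma 2.1. For small $T$, define $\mu(t)\ge\mu_0$ and the gain $k(t)$ on $[0,T)$ by
$$\frac{2+\log\mu(t)}{\mu(t)}=\frac{\omega(T-t)}a,\qquad k(t)=2\omega\,e^{2a\mu(t)\log\mu(t)}. \tag{3.1}$$
The gain depends on $A$ only through $\omega$.

**Theorem 3.1.** *Assume $(i_1)$–$(i_3)$. For small $T$, the feedback $u(t)=-k(t)By(t)$ steers every $y_0\in H$ to $y(T)=0$, and*
$$k(t)\|y(t)\|^2+\int_0^t\|u(s)\|^2ds\le k(0)\|y_0\|^2,\qquad 0\le t<T. \tag{3.2}$$
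*Consequently $K(T)<\infty$ for all $T>0$, and*
$$\limsup_{T\to0}\frac{\log K(T)}{\ell(T)}\le\frac{\kappa^2D^2}{4\omega}. \tag{3.3}$$
*In particular, with $\kappa=2$ these conclusions hold under $(i_1)$ and $(i_2)$ alone.*

**Proof.** Differentiating (3.1) gives $(a\mu\log\mu)'=\omega\mu^2$, that is, $k'=2\omega\mu^2k$. The closed loop has a unique variational solution on each $[0,T']$ with $T'<T$. By $(i_1)$ and (2.2),
$$\frac d{dt}\|y\|^2\le-2\omega\|\nabla y\|^2-2k\|By\|^2\le-2\omega\mu^2\|y\|^2-k\|By\|^2 .$$
Hence $\frac d{dt}(k\|y\|^2)\le-k^2\|By\|^2=-\|u\|^2$, which gives (3.2).

It follows that $u\in L^2(0,T;H)$, so $y\in C([0,T];H)$. Since $k(t)\to\infty$, we get $y(T)=0$. For larger times we extend the control by zero.

Finally, $K(T)^2\le k(0)$ and $\mu(0)\sim aL/(\omega T)$, so $\frac12\log k(0)\sim a^2\ell(T)/\omega$. Letting $a\downarrow\kappa D/2$ proves (3.3). $\square$

In the worst case this cannot be improved, even by open-loop controls chosen with full knowledge of $A$. We take $\omega=1$, since other values follow by scaling time.

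**Theorem 3.2.** *Let $\Omega$ be convex, assume $(i_2)$–$(i_4)$, and let $0<b<\kappa D/2$. There is $M$ with the following property. For every small $T$ there are skew-symmetric operators $S(t)$, $0\le t\le T$, of rank at most two and with $\|S(t)\|_{\mathcal L(V,V')}\le M$, such that $A(t)=-\Delta+S(t)$ satisfies $(i_1)$ with $\omega=1$ and*
$$\log K(T)\ge b^2\ell(T).$$

**Proof.** Fix $b_1\in(b,\kappa D/2)$, a number $\varepsilon>0$ with $b_1^2/(1+\varepsilon)>b^2$, and an integer $N\ge2$ to be chosen. Put
$$\mu(t)=\frac{b_1L}{(1+\varepsilon)T-t},\qquad t_j=\frac{jT}N.$$
Then $\mu^2=b_1L\mu'$, and $\log\mu\ge L$ for small $T$.

Let $f_j$, $0\le j\le N$, be given by Lemma 2.2 with $b_1$ and $\mu(t_j)$. Choose the signs so that $(f_j,f_{j+1})\ge0$. Convex combinations of $f_j$ and $f_{j+1}$ then have norm at least $2^{-1/2}$. On $[t_j,t_{j+1}]$ set $\psi(t)=f_j$, except on the final subinterval of length $T/N^2$. There let $\psi$ be the normalized linear interpolation from $f_j$ to $f_{j+1}$. Define
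$$r=\psi'+\Delta\psi+\|\nabla\psi\|^2\psi,\qquad S(t)v=(r,v)\psi-(\psi,v)r .$$
The operator $S(t)$ is skew-symmetric. Since $\|\psi\|=1$, we have $(r,\psi)=0$ and $S\psi=-r$. Consequently
$$\varphi(t)=\exp\Big(\int_0^t\|\nabla\psi\|^2ds\Big)\psi(t)$$
solves the adjoint equation in (1.5), and $\|\varphi(0)\|=1$.

Lemma 2.2 gives $\|\psi\|_{V'}\le CT/L$ and $\|r\|_{V'}\le CL/T$, with $C$ independent of $T$. This gives the bound $M$.

The interpolation intervals have total length $T/N$, and $\mu$ varies by at most $C_\varepsilon L/(NT)$ on each $[t_j,t_{j+1}]$. Therefore, with $C_\varepsilon$ independent of $N$,
$$\int_0^t\|\nabla\psi\|^2ds\le b_1L\big(\mu(t)-\mu(0)\big)+\frac{C_\varepsilon\ell(T)}N,$$
$$\|B\psi(t)\|\le\sqrt2\,\exp\Big(-b_1L\mu(t)+\frac{C_\varepsilon\ell(T)}N\Big).$$
Combining these estimates,
$$\|B\varphi(t)\|\le\sqrt2\exp\Big(-\Big(\frac{b_1^2}{1+\varepsilon}-\frac{2C_\varepsilon}N\Big)\ell(T)\Big).$$
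For $N$ large enough, (1.5) gives the assertion. $\square$

These extremal operators are nonlocal. We do not know whether the constant in (3.3) is optimal among differential operators.

## 4 The case of the heat equation

In this section $A=-\Delta$. The first result applies, for example, to polyhedra and ellipsoids. For $d\ge2$ it excludes a cost of size $e^{C/T}$.

**Theorem 4.1.** *Assume $(i_2)$ and $(i_4)$, and let $\partial\Omega$ be contained in the zero set of a nonzero real polynomial $g$. Then, for small $T$,*
$$\log K(T)\ge c\,T^{-1}\log^{2-2/d}(1/T).$$

**Proof.** For a small $\delta>0$ set
$$m=\lfloor\delta L^{1-2/d}/T\rfloor,\qquad N=\lfloor\tfrac\kappa4m\log m\rfloor,\qquad\Lambda=N/(e^2T).$$
Note that $\log m\sim L$. Let $E_\Lambda$ be the span of the eigenfunctions with eigenvalues at most $\Lambda$. Comparison with a cube inside $\Omega$ gives
$$\dim E_\Lambda\ge c\Lambda^{d/2}\ge c(mL/T)^{d/2}.$$

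We divide by $g$, using a monomial order compatible with the degree. Each $q\in\mathcal P_m$ becomes $q=gh+q_0$, where $\deg(gh)\le\deg q$ and $q_0$ belongs to a fixed space $\mathcal Q$ of dimension at most $Cm^{d-1}$. On $f\in E_\Lambda$ we impose
$$(A^if,q_0)=0,\qquad q_0\in\mathcal Q,\quad -m\le i<N. \tag{4.1}$$
These are at most $Cm^dL$ linear conditions. Their number divided by $\dim E_\Lambda$ is at most $C\delta^{d/2}$. So, for small $\delta$, there is a solution with $\|f\|=1$.

Since $gh$ vanishes on $\partial\Omega$, it belongs to $V$, and
$$(A^if,gh)=-(A^{i-1}f,\Delta(gh)).$$
By (4.1) and induction on $j\le m$, we get $(A^if,q)=0$ whenever $\deg q\le j$ and $j-m\le i<N$. In particular, $A^if\perp\mathcal P_m$ for $0\le i<N$.

Let $\Pi$ be the orthogonal projection of $H$ onto $\mathcal P_m$. Taylor's formula gives
$$\|\Pi e^{-sA}f\|\le(\Lambda T)^N/N!\le e^{-N},\qquad0\le s\le T.$$
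From (2.4) and $\|Bv\|^2\le\|B\|(Bv,v)$ we get $\|B(I-\Pi)\|\le C^mm^{-\kappa m/2}\le e^{-N}$. Thus $\|Be^{-sA}f\|\le Ce^{-N}$ on $[0,T]$, whereas $\|e^{-TA}f\|\ge e^{-N/e^2}$. By (1.5), $\log K(T)\ge N/2\ge cmL$ for small $T$. $\square$

In a ball we can determine the cost. We separate variables as in [5]. The lower bound comes from whispering gallery modes, which are used for localized observations in [10].

**Theorem 4.2.** *Let $\Omega$ be a ball, and let $p$ be radial and satisfy $(i_2)$–$(i_4)$. If $d\ge2$, then*
$$\lim_{T\to0}\frac{T\log K(T)}{\log^2(1/T)}=\frac{\kappa^2D^2}{16}. \tag{4.2}$$
*If $d=1$, then $c/T\le\log K(T)\le C/T$ for small $T$.*

**Proof.** Let $\Omega$ have center $0$ and radius $R=D/2$. Let $Y$ run through an orthonormal basis of $L^2(\partial\Omega)$ made of real spherical harmonics, and let $n$ be the degree of $Y$. For $d=1$ only $n=0,1$ occur. The space $H$ is the orthogonal sum of the spaces $H_Y$ of radial multiples of $Y$, and both $A$ and $B$ leave each $H_Y$ invariant.

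The eigenvalues of $A$ in $H_Y$ are $\lambda_k=j_{\nu,k}^2/R^2$, where $\nu=n+d/2-1$. Hence $\lambda_k\ge n^2/R^2$ and $\lambda_1\sim n^2/R^2$ as $n\to\infty$. By Rellich's identity, the normalized eigenfunctions can be chosen so that
$$\partial_r\psi_k=\sqrt{2\lambda_k/R}\;Y\qquad\text{on }\partial\Omega. \tag{4.3}$$

*The lower bound.* We have $H_Y\perp\mathcal P_{n-1}$. Since $B$ is nonnegative and preserves $H_Y$, (2.4) gives $\|B\psi_1\|\le C^nn^{-\kappa n}$. Testing (1.5) with $\psi_1$ yields
$$\log K(T)\ge\kappa n\log n-Cn-\lambda_1T.$$
For $d\ge2$ we take $n=\lfloor\kappa R^2L/(2T)\rfloor$ and obtain $\log K(T)\ge(\kappa^2R^2/4-o(1))\ell(T)$. For $d=1$ the lower bound is Theorem 4.1.

*Observation of one eigenfunction.* The formula for the Fourier transform of $Y\,dS$ gives
$$s_Y:=\int_{\partial\Omega}\!\int_{\partial\Omega}p(x-x')Y(x)Y(x')\,dS\,dS'=R\int_0^\infty\widehat p(\rho)J_\nu(R\rho)^2\rho\,d\rho>0.$$
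For large $\nu$ and $0\le z\le\nu/2$, (1.2) implies $J_\nu(z)\ge e^{-\nu}(z/2)^\nu/\Gamma(\nu+1)$. If $\beta<\infty$, we restrict the last integral to $[n^{1/\beta},2n^{1/\beta}]$. If $\beta=\infty$, we restrict it to a fixed compact interval of $(0,\infty)$ on which $\widehat p>0$. In both cases
$$s_Y\ge C^{-n-1}n^{-\kappa n}.$$
By positivity of $s_Y$, this holds for all $n\ge0$ after enlarging $C$, with $0^0=1$.

Green's formula gives
$$(\Delta+\lambda_k)B\psi_k(x)=-\int_{\partial\Omega}p(x-x')\,\partial_r\psi_k(x')\,dS',\qquad x\in\overline\Omega.$$
We multiply by $Y$, integrate over $\partial\Omega$, and use (4.3) and (2.5):
$$\sqrt{\lambda_k}\,s_Y\le C\lambda_k\|B\psi_k\|_{C^2(\overline\Omega)}\le C_\varepsilon\lambda_k\|B\psi_k\|^{1-\varepsilon}.$$
Since $\varepsilon$ is arbitrary, for every $\varepsilon>0$ we have, uniformly in $Y$ and $k$,
$$\|B\psi_k\|\ge c_\varepsilon\lambda_k^{-1}n^{-(\kappa+\varepsilon)n}. \tag{4.4}$$

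*The upper bound.* Apply Theorem 1.2 to a finite sum $\sum a_k\lambda_k^{-1/2}\psi_k$. By (4.3),
$$\sum_k\lambda_k^{-1}|a_k|^2e^{-2\lambda_k\tau}\le Ce^{C/\tau}\int_0^\tau\Big|\sum_ka_ke^{-\lambda_ks}\Big|^2ds,$$
with $C$ independent of $Y$. Summing over coordinates extends this inequality to vectors $a_k\in H$.

Given $f=\sum c_k\psi_k$, we take $a_k=c_kB\psi_k$ and $\tau=\varepsilon T$, where $\varepsilon<1/2$. The integrand becomes $\|Be^{-sA}f\|^2$. Using (4.4), the orthogonality of the spaces $H_Y$ and density, we get
$$K(T)\le C_\varepsilon e^{C/(\varepsilon T)}\sup_{Y,k}\ \lambda_k^{3/2}n^{(\kappa+\varepsilon)n}e^{-(1-\varepsilon)\lambda_kT}.$$
Since $\lambda^{3/2}e^{-\varepsilon\lambda T}\le C_\varepsilon T^{-3/2}$, it follows that
$$\log K(T)\le\frac{C_\varepsilon}T+\sup_n\Big((\kappa+\varepsilon)n\log n-(1-2\varepsilon)\frac{n^2T}{R^2}\Big).$$

For $d=1$ the supremum is zero. For $d\ge2$, the expression in parentheses is positive only if $n/\log n\le C_\varepsilon/T$, and then $\log n\le(1+o(1))L$. Maximizing the resulting quadratic in $n$ bounds the supremum by
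$$(1+o(1))\frac{(\kappa+\varepsilon)^2R^2}{4(1-2\varepsilon)}\,\ell(T).$$
Letting $\varepsilon\to0$ proves (4.2). $\square$

For other domains, even the square, we do not know the exact order of $\log K(T)$.

## 5 The nonsymmetric case

For even kernels, the hypotheses of [13, Lemma 5.1] imply null controllability by Theorem 3.1. Without evenness they do not.

**Theorem 5.1.** *Let $\Omega$ be a ball, $d\ge2$ and $A=-\Delta$. There is a real, entire kernel $p\in L^1(\mathbb R^d)$, with $\widehat p(\xi)\ne0$ for all $\xi\in\mathbb R^d$, such that $K(T)=\infty$ for every $T>0$.*

**Proof.** Let $X$ be the space of entire functions of one variable that are real and integrable on $\mathbb R$. It is a Fréchet space for the norms $\|q\|_{L^1(\mathbb R)}+\sup_{|z|\le\rho}|q(z)|$, $\rho\ge D$. For $j\ge1$ consider the open sets
$$O_j=\{q:\ \widehat q\ne0\text{ everywhere on }[-j,j]\},$$
$$U_j=\{q:\ \operatorname{dist}_{C[-D,D]}(q,\mathcal P_m)<e^{-m^3}\text{ for some }m\ge j\}.$$

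The set $O_j$ is dense. Indeed, replacing $q$ by $qe^{-\varepsilon z^2}$ makes $\widehat q$ analytic. Adding a small multiple of $ze^{-z^2}$ ensures that $\operatorname{Im}\widehat q$ has finitely many zeros in $[-j,j]$. Adding a small multiple of $e^{-z^2}$ then makes $\operatorname{Re}\widehat q$ nonzero at these points.

The set $U_j$ is dense too. Given $q$ and $\rho$, choose $\rho'>\rho$ so that $\int_{|x|>\rho'}|q|$ is small. Let $Q\in\mathcal P_m$, $m\ge j$, be a Taylor polynomial close to $q$ on $|z|\le\rho'$. As $M\to\infty$, the functions $Q(z)\exp(-(z/\rho')^{2M})\in X$ converge to $Q$ uniformly on $|z|\le\rho$, and to $Q\mathbf 1_{[-\rho',\rho']}$ in $L^1(\mathbb R)$. For large $M$ they lie in $U_j$ and are close to $q$.

By Baire's theorem, some $q$ belongs to all the sets $O_j$ and $U_j$. Put $p(x)=q(x_1)\cdots q(x_d)$. Then $\widehat p$ has no zeros. For infinitely many $m$, the kernel $p$ is within $Ce^{-m^3}$ of an element of $\mathcal P_{dm}$ on $\Omega-\Omega$.

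For such $m$, let $\psi$ be the first eigenfunction in a space $H_Y$ of degree $dm+1$. It is orthogonal to $\mathcal P_{dm}$, so $\|B^*\psi\|\le Ce^{-m^3}$. Its eigenvalue is at most $Cm^2$. Hence (1.5) cannot hold with a finite constant for any $T$. $\square$

## 6 An example

We take the system of [13, Section 5], with $\Omega=(0,1)$, $A=-\Delta$ and $p(x)=e^{-x^2}$, and add a weighted control to its output:
$$y'+Ay=A^{-1}w+Bu,\qquad y(0)=0,\qquad z=(A^{-1}y,\varepsilon u). \tag{6.1}$$
Here $\kappa=D=1$. By Theorem 4.2, the unperturbed equation is null controllable in any time, and $\log K(T)$ has order $1/T$.

We first note that the condition $BB^*-\gamma^{-2}A^{-2}\ge0$, asserted in [13] for large $\gamma$, fails for every $\gamma$. The functions of Lemma 2.2 satisfy
$$\|A^{-1}f_\mu\|\ge\|Af_\mu\|^{-1}\ge\mu^{-2}, \tag{6.2}$$
while $\|Bf_\mu\|$ decays faster than any power of $\mu$. We therefore treat (6.1) without that condition.

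Let $\gamma(\varepsilon)$ be the infimum of the numbers $\gamma$ for which some bounded, exponentially stabilizing feedback $u=Fy$ gives $\|z\|_{L^2(\mathbb R_+;H\times H)}\le\gamma\|w\|_{L^2(\mathbb R_+;H)}$ for all $w$.

**Theorem 6.1.** *For system (6.1), the level $\gamma(\varepsilon)$ is attained by $F=-\varepsilon^{-2}BA^{-3}$, and*
$$\gamma(\varepsilon)\sim\Big(\frac{\log\log(1/\varepsilon)}{2\log(1/\varepsilon)}\Big)^6\qquad\text{as }\varepsilon\to0.$$

The formula for $F$ is that of Bergeling, Morris and Rantzer [1], applied to the variable $A^{-1}y$, and we include its short verification. The new part is the asymptotic formula.

**Proof.** For $f\in D(A^2)$ set
$$N(f)^2=\|A^2f\|^2+\varepsilon^{-2}\|Bf\|^2,\qquad\gamma_0=\sup_{f\ne0}\frac{\|A^{-1}f\|}{N(f)}.$$
With the stated feedback and $f=A^{-3}y$, we have $\|z\|=N(f)$ and
$$\frac12\frac d{dt}(y,A^{-3}y)+\|z\|^2=(w,A^{-1}f)\le\gamma_0\|w\|\,\|z\|.$$
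So the gain is at most $\gamma_0$. For $w=0$ and arbitrary initial data, the same identity gives $u\in L^2(\mathbb R_+;H)$, and hence $y\in L^2(\mathbb R_+;H)$. By Datko's theorem the closed loop is exponentially stable.

Conversely, let a stabilizing feedback have gain $\gamma$. Evaluating its transfer function at zero gives, for each $w\in H$, a steady state with $Ay=A^{-1}w+Bu$ and $\|z\|\le\gamma\|w\|$. Then
$$(w,A^{-1}f)=(A^{-1}y,A^2f)-(u,Bf)\le\gamma\|w\|N(f).$$
Hence $\gamma\ge\gamma_0$, and so $\gamma(\varepsilon)=\gamma_0$.

Now put $\mu_\varepsilon=2\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\mu=s\mu_\varepsilon$, with $s>0$ fixed. Then $\mu\log\mu\sim2s\log(1/\varepsilon)$.

Let $s<1$ and $1/2<a<1/(2s)$. The eigenfunctions $e_j=\sqrt2\sin(\pi jx)$ satisfy $|(f,e_j)|\le\sqrt2\,|\widehat f(\pi j)|$. Splitting the Fourier series at $\pi j=\mu$ and using (2.1), we obtain
$$\|A^{-1}f\|\le\mu^{-6}\|A^2f\|+C\sup_{|\xi|\le\mu}|\widehat f(\xi)|\le\big(\mu^{-6}+Ce^{-c\mu}+C\varepsilon e^{a\mu\log\mu}\big)N(f).$$
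The last two terms in parentheses are $o(\mu^{-6})$. Thus $\limsup_{\varepsilon\to0}\mu_\varepsilon^6\gamma(\varepsilon)\le s^{-6}$.

Let $s>1$ and $1/(2s)<b<1/2$. Lemma 2.2 gives $f_\mu\in H_0^4(\Omega)\subset D(A^2)$ with $N(f_\mu)\le\mu^4+o(1)$. By (6.2), $\liminf_{\varepsilon\to0}\mu_\varepsilon^6\gamma(\varepsilon)\ge s^{-6}$. Letting $s\to1$ in both estimates completes the proof. $\square$

## References

[1] C. Bergeling, K. A. Morris, A. Rantzer, Closed-form H-infinity optimal control for a class of infinite-dimensional systems, *Automatica* 117 (2020), 108916.

[2] D. Cardona, S. E. Chorfi, F. Et-tahri, L. Maniar, Controllability of nonlocal partial differential equations, arXiv:2610.38933.

[3] J.-M. Coron, H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, *Arch. Ration. Mech. Anal.* 225 (2017), 993–1023.

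[4] S. Ervedoza, E. Zuazua, Sharp observability estimates for heat equations, *Arch. Ration. Mech. Anal.* 202 (2011), 975–1017.

[5] H. O. Fattorini, D. L. Russell, Uniform bounds on biorthogonal functions for real exponentials with an application to the control theory of parabolic equations, *Quart. Appl. Math.* 32 (1974), 45–69.

[6] E. Fernández-Cara, Q. Lü, E. Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, *SIAM J. Control Optim.* 54 (2016), 2009–2019.

[7] N. Filonov, Second-order elliptic equation of divergence form having a compactly supported solution, *J. Math. Sci.* 106 (2001), 3078–3086.

[8] A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.

[9] M. Isaev, R. G. Novikov, Hölder-logarithmic stability in Fourier synthesis, *Inverse Problems* 36 (2020), 125003.

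[10] C. Laurent, M. Léautaud, Observability of the heat equation, geometric constants in control theory, and a conjecture of Luc Miller, *Anal. PDE* 14 (2021), 355–423.

[11] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995), 335–356.

[12] R. R. Lederman, S. Steinerberger, Stability estimates for truncated Fourier and Laplace transforms, arXiv:1605.03866.

[13] G. Marinoschi, Approximating technique for the solution to the $H^\infty$-optimal control problem, arXiv:2611.27520.

[14] L. Miller, The control transmutation method and the cost of fast controls, *SIAM J. Control Optim.* 45 (2006), 762–772.

[15] V. S. Rychkov, On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains, *J. London Math. Soc.* 60 (1999), 237–257.

[16] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.

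[17] H. Widom, Asymptotic behavior of the eigenvalues of certain integral equations. II, *Arch. Rational Mech. Anal.* 17 (1964), 215–229.

[18] S. Xiang, Y. Xiao, C. Zhang, Quantitative rapid stabilization for parabolic equations via the linear quadratic theory, arXiv:2606.09063.
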